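\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[top=3.5cm, bottom=3cm, left=3.5cm, right=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{\it Definition}[section]
\newtheorem{example}{\it Example}[section]
\newtheorem{remark}{\it Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Efficient Solutions in Vector Optimization\\ with Infinitely Many Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} We prove that the efficient solution set of a linear vector optimization problem over a compact convex set in a locally convex space is connected for every closed convex ordering cone. The cone needs neither a base nor an interior point, and the result holds more generally for an arbitrary family of continuous semistrictly quasiconvex criteria. The efficient frontier is always locally connected. It is an absolute retract, hence contractible, whenever the outcome set is metrizable. In general, connectedness cannot be improved to arcwise connectedness: we construct a linear problem whose efficient frontier has more than one point but contains no arc.
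\end{quote}

\section{Introduction}

By the Arrow--Barankin--Blackwell theorem (see \cite{ABB,Luc_book}), any two efficient solutions of a finite dimensional linear vector optimization problem can be joined by a polygonal path of efficient solutions. Luan \cite{Luan} carried this result over to locally convex spaces, for a generalized polyhedral constraint set and an ordering cone given by finitely many linear inequalities. Each inequality acts as one criterion. Finiteness is used there to pass to a finite dimensional outcome space, and then to obtain every efficient solution by minimizing a strictly positive functional. A general closed convex cone is given by infinitely many inequalities, and both steps break down. There may even be no strictly positive continuous linear functional. This happens for the nonnegative cone of $\R^J$ when $J$ is infinite, and for that of $\ell^2(J)$ when $J$ is uncountable.

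\medskip
For convex sets in finite dimensions, connectedness and contractibility of the set of efficient points were studied by Peleg \cite{Peleg}, Naccache \cite{Naccache}, Bitran and Magnanti \cite{BM}, and Luc \cite{Luc85}. Infinite dimensional connectedness theorems can be found in Gong \cite{Gong} and Song \cite{Song}. The closest result to ours is that of Makarov and Rachkovski \cite{MR} (see also Ginchev \cite{Ginchev}): the efficient points of a compact convex set form an arcwise connected set, provided that the closed ordering cone admits a strictly positive continuous linear functional. Contractibility in infinite dimensions was proved by Luc \cite{Luc90}, Zheng \cite{Zheng}, and Burton \cite{Burton} under additional assumptions on the cone or on the space.

\medskip
A second line of research concerns quasiconvex criteria, for which linear scalarization is not available. Warburton \cite{Warburton} showed that quasiconvexity alone does not make the efficient set connected. For semistrictly quasiconvex criteria on a compact convex set, connectedness is due to Schaible \cite{Schaible} for two criteria, to Daniilidis, Hadjisavvas and Schaible \cite{DHS} for three, and to Benoist \cite{Benoist98} for any finite number. Contractibility of the efficient frontier, again for finitely many criteria, was obtained by Benoist \cite{Benoist01} and by Huy and Yen \cite{HuyYen}.

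\medskip
In this paper the constraint set is compact and convex, and there is no restriction on the number of criteria. We obtain three main results.
\begin{itemize}
\item[(i)] For any family of continuous semistrictly quasiconvex criteria, the efficient solution set is connected and the efficient frontier is locally connected (Theorem~\ref{thm_conn}). For linear problems, this gives connectedness for every closed convex ordering cone.
\item[(ii)] If the outcome set is metrizable, the frontier is an absolute retract (Theorem~\ref{thm_AR}). This covers countably many criteria, as well as the natural cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, whose interiors are empty.
\item[(iii)] There is a linear problem with continuum many criteria whose frontier has more than one point and contains no arc (Theorem~\ref{thm_noarc}). So the assumption on the cone in \cite{MR} can be dropped for connectedness, but not for arcwise connectedness.
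\end{itemize}
The proofs use neither a scalarization formula nor a density theorem. They work with finite intersections of strict sublevel sets, which we call boxes.

\medskip
Section 2 collects the properties of boxes. Section 3 proves (i) and (ii) and applies them to linear problems. Section 4 constructs the example in (iii).

\section{Properties of Boxes}

Let $D$ be a nonempty compact convex subset of a locally convex Hausdorff topological vector space $X$. Open subsets of $D$ are understood in the relative topology.

\begin{definition}
A continuous function $f:D\to\R$ is {\it semistrictly quasiconvex} if
\[
f((1-\lambda)x+\lambda y)\le\max\{f(x),f(y)\}\qquad(x,y\in D,\ 0<\lambda<1),
\]
with strict inequality whenever $f(x)\ne f(y)$.
\end{definition}

Continuous convex functions have this property, and so do ratios of continuous affine functions with positive denominator. Given any family $(f_j)_{j\in J}$ of continuous semistrictly quasiconvex functions on $D$, consider the problem
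\[
{\rm (VP)}\qquad\quad \min\{F(x)\mid x\in D\},\qquad F=(f_j)_{j\in J}:D\to\R^J,
\]
where $\R^J$ carries the product topology and the componentwise order. The {\it section}
\[
S(x)=\{z\in D\mid F(z)\le F(x)\}
\]
at $x\in D$ is compact and convex. A point $u\in D$ is an {\it efficient solution} if $F$ is constant on $S(u)$. We write $E$ for the set of efficient solutions, and call $F(D)$ the {\it outcome set} and $F(E)$ the {\it efficient frontier}. A subset of $D$ is a {\it lower set} if it contains the section at each of its points.

\subsection{Closures and enlargements of boxes}

\begin{definition}
A {\it box} is a set of the form
\begin{equation}\label{box}
G=\{x\in D\mid f_j(x)<c_j,\ j\in I\},
\end{equation}
where $I\subset J$ is finite and $c_j\in\R$.
\end{definition}

Boxes are open convex lower sets. The set $D$ is a box, and so is the intersection of two boxes. The next lemma is the only place where semistrictness is used.

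\begin{lemma}\label{lem_closure}
If the box \eqref{box} is nonempty, then
\begin{equation}\label{closure}
\cl G=\{x\in D\mid f_j(x)\le c_j,\ j\in I\}.
\end{equation}
In particular, $\cl G$ is a lower set. Moreover, $(1-\lambda)x+\lambda w\in G$ for all $x\in\cl G$, $w\in G$ and $\lambda\in(0,1)$.
\end{lemma}

\begin{proof}
Let $x$ belong to the right-hand side of \eqref{closure}, let $w\in G$, and put $x_\lambda=(1-\lambda)x+\lambda w$. Fix $j\in I$. If $f_j(x)<c_j$, then $f_j(x_\lambda)\le\max\{f_j(x),f_j(w)\}<c_j$. If $f_j(x)=c_j$, then $f_j(x)>f_j(w)$, and again $f_j(x_\lambda)<c_j$. So $x_\lambda\in G$, and letting $\lambda\to0$ gives $x\in\cl G$. The other inclusion in \eqref{closure} follows from continuity.
\end{proof}

A slightly enlarged box can be moved back into the original one by a homothety close to the identity. This fact will take the place of a metric on $D$.

\begin{lemma}\label{lem_enlarge}
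Let $B$ be a box, $w\in B$, and $I\subset J$ a finite set. For $r>0$, put
\begin{equation}\label{Br}
B_r=\{x\in B\mid f_j(x)<f_j(w)+r,\ j\in I\}.
\end{equation}
For every $\rho>0$ and $\lambda\in(0,1)$ there is $r>\rho$ such that $(1-\lambda)\cl B_r+\lambda w\subset B_\rho$.
\end{lemma}

\begin{proof}
Each $B_r$ is a box containing $w$. By Lemma \ref{lem_closure}, $\bigcap_{r>\rho}\cl B_r=\cl B_\rho$, and this set lies in the open set
\[
O=\{x\in D\mid(1-\lambda)x+\lambda w\in B_\rho\}.
\]
The sets $\cl B_r$, $r>\rho$, are compact and nested, so one of them lies in $O$.
\end{proof}

We also need boxes depending on a parameter. In the following definition and lemma, $J=\{1,2,\dots\}$ and $0\le f_j\le1$ for all $j$.

\begin{definition}
A {\it continuous family of boxes} over a topological space $T$ is a family of nonempty sets
\[
G(t)=\{x\in D\mid f_j(x)<c_j(t),\ j\in J\}\qquad(t\in T),
\]
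where the functions $c_j:T\to\R$ are continuous, and each point of $T$ has a neighborhood on which all but finitely many of them exceed $1$.
\end{definition}

\begin{lemma}\label{lem_family}
For a continuous family of boxes and any $k\in J$, the function $\varphi(t)=\inf\{f_k(x)\mid x\in G(t)\}$ is continuous. For each $\varepsilon>0$, the sets $\{x\in G(t)\mid f_k(x)<\varphi(t)+\varepsilon\}$ again form a continuous family of boxes.
\end{lemma}

\begin{proof}
Locally, only finitely many of the inequalities defining $G(t)$ matter. Hence a point of $G(t_0)$ belongs to $G(t)$ for all $t$ near $t_0$, and $\varphi$ is upper semicontinuous. By Lemma \ref{lem_closure}, for $\gamma\in\R$ the set $\{t\mid\varphi(t)\le\gamma\}$ is the projection to $T$ of the closed set
\[
\{(t,x)\in T\times D\mid f_k(x)\le\gamma,\ f_j(x)\le c_j(t)\text{ for all }j\}.
\]
This projection is closed because $D$ is compact. So $\varphi$ is also lower semicontinuous. For the second assertion, replace $c_k$ by $\min\{c_k,\varphi+\varepsilon\}$.
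\end{proof}

\subsection{Boxes around efficient solutions}

Part (a) of the next lemma is the classical domination property. Parts (b) and (c) are a form of the known strict efficiency of efficient points of compact sets; compare \cite[Theorem~3.1]{DDM}, where it is credited to Bednarczuk.

\begin{lemma}\label{lem_eff}
The following statements hold.
\begin{description}
\item{\rm (a)} Every nonempty lower set meets $E$.
\item{\rm (b)} If $u\in E$ and an open set $O\subset D$ contains $S(u)$, then $u\in G\subset O$ for some box $G$.
\item{\rm (c)} If $u\in E$, then the sets $F(G)$, where $G$ is a box containing $u$, form a base of open neighborhoods of $F(u)$ in $F(D)$.
\item{\rm (d)} Let $T$ be a topological space and $H:T\to F(D)$. If $H(a)\in F(E)$ and every coordinate $H_j$ is upper semicontinuous at $a$, then $H$ is continuous at $a$.
\end{description}
\end{lemma}

\begin{proof}
(a) The intersection of a chain of sections is nonempty by compactness, so it contains a section. By Zorn's lemma, every section contains a minimal section $S(u)$. For $v\in S(u)$ we have $S(v)=S(u)$, hence $F(v)=F(u)$. Thus $u\in E$.

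(b) The compact sets $\{x\in D\mid f_j(x)\le f_j(u)+r,\ j\in I\}$, with $I$ finite and $r>0$, form a downward directed family with intersection $S(u)$. One of them lies in $O$, and the corresponding strict inequalities define $G$.

(c) For the box \eqref{box}, the set $F(G)=\{y\in F(D)\mid y_j<c_j,\ j\in I\}$ is open in $F(D)$. If $V$ is an open neighborhood of $F(u)$, then $F^{-1}(V)\supset S(u)$, and (b) applies.

(d) If $G$ is a box and $H(a)\in F(G)$, then $H(t)\in F(G)$ for all $t$ near $a$, by upper semicontinuity. Now use (c).
\end{proof}

A topological space $Z$ is an {\it absolute extensor} if every continuous mapping from a closed subset of a metric space into $Z$ extends continuously to the whole metric space. A metrizable absolute extensor is an {\it absolute retract}. Such a space is contractible and locally contractible. Indeed, for $z_0\in Z$, extension from $(Z\times\{0,1\})\cup(\{z_0\}\times[0,1])$ gives a contraction of $Z$ which keeps $z_0$ fixed.

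Call a mapping into $D$ {\it locally polyhedral} if it is continuous and each point of its domain has a neighborhood whose image lies in the convex hull of finitely many points of $D$. The next lemma rests on Dugundji's extension formula \cite{Dugundji}. It reduces the extension of a mapping into the frontier to a descent from $D$ to the frontier. The idea of using such a descent goes back to Peleg \cite{Peleg}.

\begin{lemma}\label{lem_ext}
Let $A$ be a nonempty closed subset of a metric space $(T,d)$, and let $h:A\to F(E)$ be continuous. There is a locally polyhedral mapping $g:T\setminus A\to D$ with the following property. If $H:T\setminus A\to F(E)$ is continuous and, for some constants $C_j$,
\begin{equation}\label{descent}
H_j(t)\le f_j(g(t))+C_j\,d(t,A)\qquad(t\in T\setminus A,\ j\in J),
\end{equation}
then $h$ and $H$ together define a continuous mapping $T\to F(E)$.
\end{lemma}

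\begin{proof}
For $s\in T\setminus A$, let $U_s$ be the open ball with center $s$ and radius $d(s,A)/2$. Choose $a_s\in A$ with $d(s,a_s)<2d(s,A)$, and $x_s\in E$ with $F(x_s)=h(a_s)$. For $t\in U_s$ we have $d(t,a_s)\le\frac52d(s,A)\le5d(t,A)$. Hence
\begin{equation}\label{six}
d(a,a_s)\le6\,d(a,t)\qquad(a\in A,\ t\in U_s).
\end{equation}
Take a locally finite partition of unity $(\psi_s)$ on $T\setminus A$ subordinate to $(U_s)$, and put
\begin{equation}\label{g}
g(t)=\sum_s\psi_s(t)x_s .
\end{equation}
This mapping is locally polyhedral. Quasiconvexity gives
\[
f_j(g(t))\le\max\{h_j(a_s)\mid\psi_s(t)>0\}.
\]
Together with \eqref{descent}, \eqref{six} and the continuity of $h$, this shows that every coordinate of the combined mapping is upper semicontinuous at each point of $A$. By Lemma~\ref{lem_eff}(d), the combined mapping is continuous at these points. On the open set $T\setminus A$ it is continuous by assumption.
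\end{proof}

\section{Efficient Solutions}

We begin with the connectedness theorem. The index set $J$ is arbitrary, and $D$ need not be metrizable.

\begin{theorem}\label{thm_conn}
For every nonempty box $G$, the set $E\cap G$ is nonempty and connected. In particular, the efficient solution set $E$ of {\rm (VP)} is connected, and the efficient frontier $F(E)$ is connected and locally connected.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_eff}(a), $E\cap G\ne\emptyset$. Suppose that $E\cap G$ is the union of two disjoint nonempty relatively open sets $E_0$ and $E_1$. Say that a box $B\subset G$ is {\it of type} $i\in\{0,1\}$ if $B\cap E\subset E_i$, and that it is {\it mixed} if it meets both $E_0$ and $E_1$.

\smallskip
{\it Step 1. Each $u\in E_i$ lies in a box of type $i$, and a box of type $0$ never meets a box of type $1$.}

The section $S(u)$ is a convex subset of $E\cap G$, so it lies in $E_i$. Write $E_i=E\cap O$ with $O\subset G$ open. Lemma \ref{lem_eff}(b) gives a box $Q$ with $u\in Q\subset O$, and $Q$ is of type $i$. The intersection of a box of type $0$ with a box of type $1$ is a lower set disjoint from $E$. It is empty by Lemma \ref{lem_eff}(a).

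\smallskip
{\it Step 2. Given a mixed box $B$, $i\in\{0,1\}$ and $\lambda\in(0,1)$, there are a mixed box $B'\subset B$, a box $Q'$ of type $i$, and $w\in D$ such that $(1-\lambda)\cl B'+\lambda w\subset Q'$.}

Choose $w\in B\cap E_i$ and a box $Q$ of type $i$ containing $w$. Let $I$ be the index set defining $Q$, and define $B_r$ by \eqref{Br}. For small $r$ we have $B_r\subset Q$, so $B_r$ is of type $i$. For large $r$ we have $B_r=B$, which is mixed. Therefore
\[
\rho:=\sup\{r>0\mid B_r\text{ is of type }i\}
\]
is positive and finite. The box $B_\rho=\bigcup_{r<\rho}B_r$ is of type $i$. For $r>\rho$, the box $B_r$ contains $w$ and is not of type $i$, so it is mixed. Take $Q'=B_\rho$ and $B'=B_r$, with $r$ given by Lemma \ref{lem_enlarge}.

\smallskip
{\it Step 3. Alternating the two types.}

Lowering slightly the bounds $c_j$ which define $G$, we obtain a mixed box $G_0$ with $\cl G_0\subset G$. Put $\lambda_n=1/(n+1)$. Repeated use of Step 2 gives mixed boxes $G_0\supset G_1\supset\cdots$, points $w_n\in D$, and boxes $Q_n$ such that
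\begin{equation}\label{nested}
(1-\lambda_n)\cl G_n+\lambda_nw_n\subset Q_n\qquad(n\ge1),
\end{equation}
where $Q_n$ is of type $0$ for even $n$ and of type $1$ for odd $n$.

By compactness and Lemma \ref{lem_closure}, $\bigcap_n\cl G_n$ is a nonempty lower set. It therefore contains some $z\in E$, and $z\in\cl G_0\subset G$. By Step 1, $z$ lies in a box $Q$ of one of the two types. By \eqref{nested}, the point $z+\lambda_n(w_n-z)$ belongs to $Q_n$. These points converge to $z$, because the compact set $D-z$ is bounded. Hence $Q$ meets $Q_n$ for all large $n$, even and odd. This contradicts Step 1, so $E\cap G$ is connected.

\smallskip
Taking $G=D$ shows that $E$ and $F(E)$ are connected. By Lemma \ref{lem_eff}(c), the connected sets $F(E\cap G)=F(E)\cap F(G)$ form a base of the topology of $F(E)$.
\end{proof}

For finitely many criteria, the frontier is known to be contractible \cite{Benoist01}. {\it Does this remain true for countably many criteria?} The next theorem gives a stronger conclusion.

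\begin{theorem}\label{thm_AR}
Suppose that $F(D)$ is metrizable, as is the case if $J$ is countable or $D$ is metrizable. Then $F(E)$ is a separable, completely metrizable absolute retract. In particular, it is contractible and locally contractible.
\end{theorem}

\begin{proof}
The space $F(D)\times F(D)$ has a countable base. So countably many of its open subsets $\{(y,y')\mid y_j>y'_j\}$, $j\in J$, have the same union as all of them. The corresponding criteria define the same order on $F(D)$. Discarding the other criteria leaves $E$ unchanged, and it maps the compact set $F(D)$ injectively, hence homeomorphically, onto the new outcome set. After rescaling the criteria and adding constant ones if necessary, we may assume that $J=\{1,2,\dots\}$ and $0\le f_j\le1$.

Let $A$ be a nonempty closed subset of a metric space $(T,d)$, and let $h:A\to F(E)$ be continuous. Take $g$ from Lemma \ref{lem_ext}. The sets
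\[
G_0(t)=\{x\in D\mid f_j(x)<f_j(g(t))+j\,d(t,A),\ j\in J\}
\]
form a continuous family of boxes over $T\setminus A$. Indeed, $g(t)\in G_0(t)$, and $d(\cdot,A)$ is locally bounded away from zero on $T\setminus A$. Let $(k_n)_{n\ge1}$ be a sequence in which each element of $J$ occurs infinitely often. Define recursively
\[
\varphi_n(t)=\inf_{x\in G_{n-1}(t)}f_{k_n}(x),\qquad
G_n(t)=\Big\{x\in G_{n-1}(t)\ \Big|\ f_{k_n}(x)<\varphi_n(t)+\frac1n\Big\}.
\]
By Lemma \ref{lem_family}, each $\varphi_n$ is continuous and each $G_n(\cdot)$ is a continuous family of boxes. The set $C(t)=\bigcap_n\cl G_n(t)$ is a nonempty lower set, and
\begin{equation}\label{squeeze}
\varphi_n(t)\le f_{k_n}(x)\le\varphi_n(t)+\frac1n\qquad(x\in C(t),\ n\ge1).
\end{equation}
Since every index occurs infinitely often, $F$ takes a single value $H(t)$ on $C(t)$. A lower set on which $F$ is constant consists of efficient solutions, so $H(t)\in F(E)$. By \eqref{squeeze}, $H_j$ is the uniform limit of the functions $\varphi_n$ with $k_n=j$. Thus $H$ is continuous. The inclusion $C(t)\subset\cl G_0(t)$ gives \eqref{descent} with $C_j=j$. By Lemma \ref{lem_ext}, $h$ extends continuously to $T$. Hence $F(E)$ is an absolute retract.

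Finally, fix a metric on $F(D)$. Let $W_n$ be the union of the open sets $F(G)$ of diameter less than $1/n$, where $G$ is a box. Lemma \ref{lem_eff}(c) gives $F(E)\subset\bigcap_nW_n$. Conversely, if $F(x)\in W_n$ for all $n$, then $F(S(x))$ has diameter zero, so $x\in E$. Thus $F(E)$ is a $G_\delta$ subset of a compact metric space. It is therefore separable and completely metrizable.
\end{proof}

Local connectedness and contractibility do not pass from $F(E)$ to $E$.

\begin{example}
Let $D\subset\R^3$ be the convex hull of the compact set
\[
\Gamma=\{(s,(1-s)^2,\sin(1/s))\mid0<s\le1\}\cup\{(0,1,\tau)\mid|\tau|\le1\},
\]
and let $F(x)=(x_1,x_2)$. The frontier is the parabolic arc $F(\Gamma)$. Its points are extreme points of $F(D)$, and the fibers of $\Gamma$ over them are convex. Hence $E=\Gamma$, which is neither locally connected nor arcwise connected.
\end{example}

We now turn to the problem studied in \cite{Luan}, without polyhedrality:
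\[
{\rm (VLP)}\qquad\quad{\min}_K\{Mx\mid x\in D\}.
\]
Here $M$ is a continuous linear mapping from $X$ to a locally convex Hausdorff space $Y$, and $K\subset Y$ is a closed convex cone. Put $\ell(K)=K\cap(-K)$. A point $u\in D$ is efficient if $Mu-Mx\notin K\setminus\ell(K)$ for all $x\in D$.

Let $K^*$ be the set of continuous linear functionals that are nonnegative on $K$. By the separation theorem, $y\in K$ if and only if $\langle y^*,y\rangle\ge0$ for all $y^*\in K^*$. Hence (VLP) has the same efficient solutions as (VP) with $J=K^*$ and $f_{y^*}(x)=\langle y^*,Mx\rangle$, and its sections are $S(x)=\{z\in D\mid Mx-Mz\in K\}$. If $K$ is pointed, that is, $\ell(K)=\{0\}$, then $K^*$ separates the points of $Y$. For compact $D$, the mapping $y\mapsto(\langle y^*,y\rangle)_{y^*\in K^*}$ is then a homeomorphism of $M(D)$ onto $F(D)$ which takes $M(E)$ to $F(E)$.

\begin{corollary}\label{cor_linear}
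Let $K$ be any closed convex cone, and let $D$ be a nonempty closed convex set, not necessarily compact.
\begin{description}
\item{\rm (a)} If all sections $S(x)$, $x\in D$, are compact, then the efficient solution set $E$ of {\rm (VLP)} is nonempty and connected.
\item{\rm (b)} If $D$ is compact and $K$ is pointed, then $M(E)$ is connected and locally connected. If in addition $M(D)$ is metrizable, then $M(E)$ is an absolute retract.
\end{description}
\end{corollary}

\begin{proof}
Part (b) follows from Theorems \ref{thm_conn} and \ref{thm_AR}. For (a), note that the problem restricted to a lower set $D'\subset D$ has the efficient solution set $E\cap D'$. Taking a section for $D'$ gives $E\ne\emptyset$. Given $u,v\in E$, put $m=(u+v)/2$ and
\[
D'=\{x\in D\mid Mx\in M([u,v])-K\}.
\]
This is a closed convex lower set containing $u$ and $v$. By Theorem \ref{thm_conn}, it suffices to show that $D'$ is compact. Each $x\in D'$ lies in $S((1-\lambda)u+\lambda v)$ for some $\lambda\in[0,1]$. If $\lambda\le1/2$, then $\mu=1/(2-2\lambda)$ lies in $[1/2,1]$ and $\mu x+(1-\mu)v\in S(m)$. The case $\lambda\ge1/2$ is symmetric. So $D'$ is a closed subset of the compact set
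\[
\big(v+[1,2]\cdot(S(m)-v)\big)\cup\big(u+[1,2]\cdot(S(m)-u)\big).\qedhere
\]
\end{proof}

\begin{remark}
The corollary applies to weak topologies as well. Weakly compact subsets of a separable Banach space are weakly metrizable. So in such a space, ordered by any closed convex pointed cone, the efficient points of a nonempty compact (resp., weakly compact) convex set form an absolute retract in the norm (resp., weak) topology.
\end{remark}

For linear problems, metrizability can be replaced by the assumption of Makarov and Rachkovski \cite{MR}. In locally convex spaces, their theorem is the case $T=[0,1]$, $A=\{0,1\}$ of the following extension property. The proof uses partitions of unity in the manner of Michael \cite{Michael}.

\begin{theorem}\label{thm_base}
Let $D$ be a nonempty compact convex set. If some $y_0^*\in K^*$ is positive on $K\setminus\{0\}$, then $M(E)$ is an absolute extensor. In particular, it is arcwise connected and all its homotopy groups vanish.
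\end{theorem}

\begin{proof}
The cone $K$ is pointed. Replacing $D$ by $M(D)$, we may assume that $X=Y$ and $M$ is the identity, and we identify $D$ with $F(D)$. Write $z\le y$ for $y-z\in K$, and put
\[
f(y)=\langle y_0^*,y\rangle,\qquad\varphi(y)=\min\{f(z)\mid z\in S(y)\}\qquad(y\in D).
\]
If $z\le y$, then $\varphi(z)\ge\varphi(y)$. The function $\varphi$ is lower semicontinuous, since its sublevel sets $D\cap(\{z\in D\mid f(z)\le\gamma\}+K)$ are closed.

We claim that, for every $\varepsilon>0$ and every locally polyhedral mapping $g$ from a metric space into $D$, there is a locally polyhedral mapping $g'$ on the same space with
\begin{equation}\label{improve}
g'(t)\le g(t),\qquad f(g'(t))<\varphi(g'(t))+\varepsilon\qquad\text{for all }t.
\end{equation}
Fix $t_0$ and a polytope $P\subset D$ containing $g(t)$ for all $t$ near $t_0$. Put $y_0=g(t_0)$, and choose $z_0\in S(y_0)$ with $f(z_0)=\varphi(y_0)$. For $y\in P$, let
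\[
\mu(y)=\max\{\lambda\in[0,1]\mid y\in\lambda y_0+(1-\lambda)P\},\qquad
\sigma(y)=y+\mu(y)(z_0-y_0).
\]
The graph of $\mu$ is the upper boundary of the polytope $\conv\big((P\times\{0\})\cup\{(y_0,1)\}\big)$. So $\mu$ is a minimum of finitely many affine functions on $P$, and it is continuous. Hence $\sigma$ maps $P$ continuously into $\conv(P\cup\{z_0\})\subset D$, with $\sigma(y)\le y$ and $\sigma(y_0)=z_0$. The function $f(\sigma(g(t)))-\varphi(g(t))$ is upper semicontinuous and vanishes at $t_0$, so it is less than $\varepsilon$ on an open neighborhood of $t_0$.

Take a locally finite partition of unity subordinate to these neighborhoods, and let $g'$ be the corresponding convex combination of the local mappings $\sigma\circ g$. Then $g'$ is locally polyhedral, $g'(t)\le g(t)$, and
\[
f(g'(t))<\varphi(g(t))+\varepsilon\le\varphi(g'(t))+\varepsilon.
\]
This proves the claim.

Now let $T$, $A$, $h$ and $g_0=g$ be as in Lemma \ref{lem_ext}. Obtain $g_n$ from $g_{n-1}$ by \eqref{improve} with $\varepsilon=1/n$. For $t\in T\setminus A$, let $H(t)\in D$ be a cluster point of the decreasing sequence $(g_n(t))$. Then
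\begin{equation}\label{inf}
\langle y^*,H(t)\rangle=\inf_n\,\langle y^*,g_n(t)\rangle\qquad(y^*\in K^*),
\end{equation}
and in particular $H(t)\le g_n(t)$. If $z\in S(H(t))$, then
\[
f(z)\ge\varphi(g_n(t))>f(g_n(t))-\frac1n\ge f(H(t))-\frac1n\qquad(n\ge1).
\]
So $f(z)\ge f(H(t))$, which forces $z=H(t)$. Thus $H(t)\in E$. By \eqref{inf}, the coordinates of $H$ are upper semicontinuous, so $H$ is continuous by Lemma \ref{lem_eff}(d). Since $H\le g$, Lemma \ref{lem_ext} shows that $h$ extends continuously to $T$.
\end{proof}

For a cone with a bounded base, the same extension is continuous in the norm, even when $D$ is only weakly compact.

\begin{corollary}\label{cor_norm}
Let $D$ be a nonempty weakly compact convex subset of a normed space. Let $K$ be a closed convex cone such that $\|y\|\le\langle y_0^*,y\rangle$ on $K$ for some $y_0^*\in K^*$. Then the set of efficient points of $D$ is an absolute retract in the norm topology.
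\end{corollary}

\begin{proof}
Let $h:A\to E$ be norm continuous, and construct $g_n$ and $H$ as above for the weak topology. The mappings $g_n$ are locally polyhedral, hence norm continuous. We have
\[
\|g_n(t)-H(t)\|\le\delta_n(t):=\langle y_0^*,g_n(t)-H(t)\rangle .
\]
The functions $\delta_n$ are continuous and tend pointwise to $0$ by \eqref{inf}. For $t_0\in T\setminus A$ we get $\limsup_{t\to t_0}\|H(t)-H(t_0)\|\le2\delta_n(t_0)$ for all $n$, so $H$ is norm continuous at $t_0$. If $t\in T\setminus A$ tends to $a\in A$, then $g_0(t)\to h(a)$ in the norm by \eqref{six} and \eqref{g}, while $H(t)\to h(a)$ weakly. Hence $\delta_0(t)\to0$, and $H(t)\to h(a)$ in the norm.
\end{proof}

The assumption on $K$ in Corollary \ref{cor_norm} cannot be omitted: Daniilidis, De Bernardi and Miglierina \cite{DDM} found a weakly compact convex subset of $\ell^2$ with an isolated efficient point for the natural order. The next example shows that compactness in Theorem~\ref{thm_conn} cannot be replaced by closedness and boundedness.

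\begin{example}
In $\ell^1$, with coordinates $x_0,x_1,\dots$, put $s(x)=\sum_{n\ge1}x_n$ and
\[
D=\{x\ge0\mid s(x)\le1,\ x_0+x_n\le1\text{ for all }n\ge1\}.
\]
Let $M$ be the identity and $K=-\ell^1_+$, so that $E$ consists of the maximal elements of $D$. The unit vectors $e_0$ and $e_1$ belong to $E$. If $x\in D$ and $0<s(x)<1$, then $x_0<1$. Since $x_n\to0$, some coordinate of $x$ can be increased within $D$, so $x\notin E$. Hence $s(E)=\{0,1\}$, and $E$ is disconnected even in the weak topology.
\end{example}

\section{An Efficient Set without Arcs}

Theorems \ref{thm_AR} and \ref{thm_base} give arcs in the frontier, while Theorem \ref{thm_conn} does not. {\it Is the set of efficient points of every compact convex set arcwise connected?} We show that it is not.

Let $\omega_1$ be the first uncountable ordinal, and let $J=\omega_1\times\R$, a set of the cardinality of the continuum. The {\it level} of an index $(\alpha,r)\in J$ is $\alpha$. Take $X=Y=\R^J$, let $M$ be the identity, and put
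\[
K=\{y\in\R^J\mid y_j\le0,\ j\in J\}.
\]
The efficient points of a set are then its maximal elements in the componentwise order. Let $e_j$ be the unit vectors, and let $P_\alpha$ be the projection which replaces all coordinates of level $\ge\alpha$ by zero. Let $\Sigma$ be the compact convex set of all $x\in[0,1]^J$ whose coordinates on each level have sum at most $1$. A point of $\Sigma$ has only countably many nonzero coordinates on each level.

By recursion on $\alpha<\omega_1$, we define a set $I_\alpha$ of indices of level $\alpha$ and points $p_j\in\Sigma$, $j\in I_\alpha$, which vanish on all levels above $\alpha$. Let $I_0$ consist of two indices of level $0$, and put $p_j=e_j$ for them. For $\alpha>0$, put
\[
D_\alpha=\cl\conv\{p_i\mid i\in I_\beta,\ \beta<\alpha\}.
\]
The points of $D_\alpha$ lie in $\Sigma$ and vanish on all levels $\ge\alpha$. So they have countable supports, and there are at most continuum many of them. We can therefore list without repetition, as $m_j$ with $j$ in a set $I_\alpha$ of indices of level $\alpha$, all maximal elements of $D_\alpha$ other than the points $p_i$ already constructed. Put
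\[
p_j=m_j+e_j\qquad(j\in I_\alpha).
\]
Finally, let $I=\bigcup_{\alpha<\omega_1}I_\alpha$ and
\begin{equation}\label{D}
D=\cl\conv\{p_j\mid j\in I\}.
\end{equation}
This is a compact convex subset of $\Sigma$ which contains every $D_\alpha$. The coordinates outside $I$ vanish on $D$. The main task is to show that taking the closed convex hull in \eqref{D} creates no new maximal elements.

\begin{lemma}\label{lem_proj}
For $0<\alpha<\omega_1$ one has $P_\alpha(D)=D_\alpha$. For $x\in D$ and $j\in I_\beta$, there is $r\in D$ such that
\begin{equation}\label{split}
P_{\beta+1}x=x_jp_j+(1-x_j)r.
\end{equation}
\end{lemma}

\begin{proof}
Since $P_\alpha$ fixes $D_\alpha$, the first assertion amounts to $P_\alpha p_j\in D_\alpha$ for all $j\in I$. We use induction on the level $\beta$ of $j$. The case $\beta<\alpha$ is clear. If $\beta\ge\alpha$, then $P_\alpha p_j=P_\alpha m_j\in P_\alpha(D_\beta)$, and $P_\alpha(D_\beta)\subset D_\alpha$ by the induction hypothesis.

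Now let $j\in I_\beta$, and let $R$ be the closed convex hull of the points $p_i$ with $i\ne j$ of level at most $\beta$. The $j$th coordinate equals $0$ on $R$ and $1$ at $p_j$. As $R$ is compact, $D_{\beta+1}=\conv(\{p_j\}\cup R)$. Since $P_{\beta+1}x\in D_{\beta+1}$, we obtain \eqref{split}.
\end{proof}

\begin{lemma}\label{lem_fiber}
Let $y$ be an extreme point of $D_\alpha$, and let $I(y)$ be the set of indices $i\in I$ of level $\ge\alpha$ with $P_\alpha p_i=y$.
\begin{description}
\item{\rm (a)} If $x\in D$ and $P_\alpha x=y$, then the support of $x-y$ lies in $I(y)$.
\item{\rm (b)} The set $I(y)$ has at most one element $i$, and for this element $m_i=y$.
\end{description}
\end{lemma}

\begin{proof}
(a) Let $x_i>0$, where $i$ has level $\ge\alpha$. Then $i\in I$. Applying $P_\alpha$ to \eqref{split} gives $y=x_iP_\alpha p_i+(1-x_i)P_\alpha r$. Both $P_\alpha p_i$ and $P_\alpha r$ lie in $D_\alpha$, so $P_\alpha p_i=y$.

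(b) Let $i\in I(y)$. Applying (a) to $x=m_i$, we see that $m_i-y$ is supported on elements of $I(y)$ of lower level than $i$. Now take $i\in I(y)$ of least level. Then $m_i=y$, and since the lists have no repetitions, $i$ is the only element of $I(y)$ on that level. Suppose that $I(y)\ne\{i\}$, and take $k\in I(y)\setminus\{i\}$ of least level $\beta$. Then, for some $\lambda\in[0,1]$,
\[
m_k=y+\lambda e_i\le y+e_i=p_i\in D_\beta .
\]
As $m_k$ is maximal in $D_\beta$, we get $m_k=p_i$. The construction excludes this.
\end{proof}

\begin{lemma}\label{lem_support}
Every point of $D$ has countable support.
\end{lemma}

\begin{proof}
First let $x$ be an extreme point of $D$. For $j\in J$ and $n\ge1$, the compact sets
\[
\{(a,b)\in D\times D\mid|a_j-b_j|\ge1/n,\ P_\alpha(a+b)=2P_\alpha x\}\qquad(\alpha<\omega_1)
\]
decrease with $\alpha$ and have empty intersection. So one of them is empty. Taking a supremum over $n$, we find $\alpha(j)<\omega_1$ such that
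\begin{equation}\label{reflect}
a,b\in D,\quad P_{\alpha(j)}(a+b)=2P_{\alpha(j)}x\quad\Longrightarrow\quad a_j=b_j.
\end{equation}
Put $\alpha_0=1$. Given $\alpha_n<\omega_1$, choose a countable ordinal $\alpha_{n+1}>\alpha_n$ which exceeds $\alpha(j)$ for all $j$ in the countable support of $P_{\alpha_n}x$. Let $\alpha=\sup_n\alpha_n$ and $y=P_\alpha x$.

Suppose that $2y=a+b$ with $a,b\in D_\alpha$. If $y_j>0$, then $\alpha(j)<\alpha$, and \eqref{reflect} gives $a_j=b_j$. If $y_j=0$, then $a_j=b_j=0$. So $y$ is an extreme point of $D_\alpha$. By Lemma~\ref{lem_fiber}, $x$ differs from $y$ in at most one coordinate. Thus every extreme point of $D$ has countable support.

Now suppose that some $x\in D$ has uncountable support. Then there are $\eta>0$, an uncountable set $\Lambda\subset\omega_1$, and indices $j(\beta)\in I_\beta$ with $x_{j(\beta)}\ge\eta$ for $\beta\in\Lambda$. Take an ultrafilter $\mathcal U$ on $\Lambda$ containing the complements of all countable subsets, and put
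\[
z=\lim_{\mathcal U}p_{j(\beta)}\in D,\qquad L(y)=\lim_{\mathcal U}y_{j(\beta)}\quad(y\in D).
\]
The function $L:D\to[0,1]$ is affine, though not necessarily continuous. It vanishes at all points with countable support, and $\theta:=\sup_DL\ge\eta$.

For $y\in D$, the points $P_{\beta+1}y$ converge to $y$ along $\mathcal U$. Passing to the limit in \eqref{split} and using the compactness of $D$, we find $r(y)\in D$ such that
\begin{equation}\label{limit}
y=L(y)z+(1-L(y))\,r(y).
\end{equation}
Applying $L$ gives $L(y)\le L(y)L(z)+(1-L(y))\theta$. Letting $L(y)$ tend to $\theta$, we obtain $\theta^2\le\theta L(z)$. So $z$ belongs to the set $\Phi=\{y\in D\mid L(y)=\theta\}$.

If $\theta=1$, then $\Phi=\{z\}$ by \eqref{limit}. If $\theta<1$ and $y\in\Phi$, then \eqref{limit} gives $r(y)\in\Phi$ and $y-z=(1-\theta)(r(y)-z)$. By iteration, $|y_j-z_j|\le(1-\theta)^n$ for all $j$ and $n$, so again $\Phi=\{z\}$. Being the unique maximizer of an affine function, $z$ is an extreme point of $D$. It therefore has countable support, and $L(z)=0$. This contradicts $L(z)=\theta>0$.
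\end{proof}

\begin{theorem}\label{thm_noarc}
The set of efficient points of the compact convex set \eqref{D} is $E=\{p_j\mid j\in I\}$. It has more than one point and is connected and locally connected, but every continuous mapping $[0,1]\to E$ is constant.
\end{theorem}

\begin{proof}
Let $j\in I_\beta$. By \eqref{split}, $p_j$ is the only point of $D_{\beta+1}$ with $j$th coordinate $1$, so it is an extreme point of $D_{\beta+1}$. No $m_i$ of level above $\beta$ equals $p_j$. Hence $I(p_j)=\emptyset$ by Lemma \ref{lem_fiber}(b), applied with $\alpha=\beta+1$. If $x\in D$ and $x\ge p_j$, then $x_j=1$, so $P_{\beta+1}x=p_j$. Lemma \ref{lem_fiber}(a) now gives $x=p_j$. Thus $p_j\in E$.

Conversely, let $x\in E$. By Lemmas \ref{lem_support} and \ref{lem_proj}, $x=P_\alpha x\in D_\alpha$ for some $\alpha$ with $0<\alpha<\omega_1$, and $x$ is maximal in $D_\alpha$. If $x$ were none of the points $p_i$, it would equal $m_j$ for some $j\in I_\alpha$. Then $x+e_j=p_j\in D$, contrary to $x\in E$. Hence $E=\{p_j\mid j\in I\}$. This set contains two distinct unit vectors. It is connected and locally connected by Corollary \ref{cor_linear}(b).

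Let $A\subset E$ be a continuous image of $[0,1]$. Then $A$ is compact, connected and metrizable; fix a countable base of its topology. For each $j$ with $p_j\in A$, choose a member $U_j$ of this base such that
\[
p_j\in U_j\subset\{x\in A\mid x_j>1/2\}.
\]
If $i\ne j$ and the level of $i$ does not exceed that of $j$, then the $j$th coordinate of $p_i$ is zero, so $p_i\notin U_j$. It follows that the sets $U_j$ are pairwise distinct. Hence $A$ is countable. A nonempty countable connected metric space consists of one point.
\end{proof}

\begin{remark}
Theorem \ref{thm_noarc} shows that neither metrizability in Theorem \ref{thm_AR} nor the strictly positive functional in Theorem \ref{thm_base} can be omitted. We do not know whether the frontier in Theorem \ref{thm_conn} always has the \v Cech cohomology of a point.
\end{remark}

\end{document}
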